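# Faster Strongly Polynomial Algorithms for Linear Fisher Markets with a Small Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give two strongly polynomial algorithms for computing an exact equilibrium of a linear Fisher market with integral budgets and utilities. Let $n$ be the number of buyers and goods, and let $m$ be the number of pairs with positive utility. Let $k$ be the size of a smallest set of buyers and goods that meets all of these pairs. Thus $k$ is at most the size of the smaller side of the market. The first algorithm is deterministic and takes $O(nk^2\log^2 n)$ arithmetic operations. The second is randomized, is always correct, and takes $O(m\log^2 n+k^6\log^4 n)$ operations in expectation. The first bound is never worse than Orlin's bound of $O((n^2\log n)(m+n\log n))$, and improves on it by a factor of $(n/k)^2(1+m/(n\log n))$.

## 1 Introduction

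In Fisher's model, buyers with fixed budgets compete for divisible goods. For linear utilities, Eisenberg and Gale [7] described the equilibrium by a convex program, and Devanur et al. [5] computed it with a combinatorial polynomial time algorithm. Orlin [13] gave the first strongly polynomial algorithm. For $n$ buyers and goods and $m$ positive utilities, it takes $O((n^2\log n)(m+n\log n))$ time, which is $O(n^4\log n)$. To our knowledge, no better strongly polynomial bound has been published.

Orlin's bound is at least cubic in $n$ even if there are only a few goods or a few buyers. Here we confine the superlinear part of the running time to a smaller parameter. Let $k$ be the size of a minimum vertex cover of the graph of positive utilities. It is at most the number of buyers and at most the number of goods. It can be far less than both, as when a few large buyers want everything and the other buyers want only a few staples.

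We compute an equilibrium deterministically in $O(nk^2\log^2 n)$ time, and with randomization in $O(m\log^2 n+k^6\log^4 n)$ expected time. As in [13], time counts arithmetic operations and comparisons on numbers of polynomial length.

### 1.1 The model

There is a set $B$ of buyers and a set $G$ of goods, with one unit of each good. Buyer $i$ has an integral budget $e_i>0$ and an integral utility $U_{ij}\ge0$ for good $j$. The *edges* are the $m$ pairs with $U_{ij}>0$. We assume that every buyer and every good lies on an edge. We also assume that $n=|B|+|G|\ge8$, adding separate buyer-good pairs if necessary.

Let $p_j>0$ be the price of good $j$, and let $x_{ij}\ge0$ be the money that $i$ pays for $j$. The pair $(p,x)$ is an *equilibrium* if:

i. $\sum_j x_{ij}=e_i$ for every buyer $i$;

ii. $\sum_i x_{ij}=p_j$ for every good $j$;

iii. $x_{ij}>0$ only if $j$ maximizes $U_{ij}/p_j$.

An equilibrium always exists [7].

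### 1.2 Related algorithmic results

Végh [16] obtained a bound of $O(n^4+n^2(m+n\log n)\log n)$ from Shmyrev's convex flow formulation [14]. Strongly polynomial algorithms with larger running times are known for exchange markets [9] and Arctic auctions [8]. Interior point methods [3, 10] quickly find approximate equilibria, but the accuracy needed for an exact answer depends on the size of the data. Devanur and Kannan [4] treat more general utilities when one side of the market has constant size.

The closest results on unbalanced problems concern the linear transportation problem with $n$ sources and $k$ sinks. Tokuyama and Nakano [15] solve it in $O(nk^2\log^2 n)$ time, and Brenner [2] in $O(nk^2(\log n+k\log k))$ time. By random sampling, Tokuyama and Nakano also obtain $O(nk)$ time when $n>k^5\log^3k$ and the supplies are within a polynomial factor of one another. In that problem the amounts to be shipped are given. In a market they depend on the unknown prices.

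### 1.3 Contributions

We prove the following.

i. An equilibrium can be found deterministically in $O(nk^2\log^2 n)$ time (Theorem 4.1). This is asymptotically faster than [13] unless both $k=\Theta(n)$ and $m=O(n\log n)$, in which case the bounds agree.

ii. An equilibrium can be found in $O(m\log^2 n+k^6\log^4 n)$ expected time (Theorem 5.1). This is nearly linear when $k\le m^{1/6}$, whatever the sizes of the budgets and utilities.

iii. The same randomized algorithm also runs in $O(m\log^2 n+k^4\log^2 n\,\log(nU_{max}e_{max}))$ expected time.

Several ingredients are borrowed. Scaling is due to Edmonds and Karp [6]. Contraction of arcs with large flow, and recovery of the equilibrium from its support after a perturbation, follow Orlin [12, 13]. Keeping a priority queue for each pair of nodes on the small side, and sampling the large side, come from the transportation algorithms [15, 2]. The restart in Section 4.1 is modeled on Végh's trial and error step [16]. The guessing rule in Section 5.2 is a halving rule from online learning [11].

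### 1.4 Overview of the deterministic algorithm

We call the members of a vertex cover *hubs*, and the other buyers and goods *items*. A scaling phase halves the error of an approximate solution, using shortest paths among the hubs only. When an edge of an item is known to carry money at equilibrium, the item is merged into the hub at the other end.

A greedy procedure first estimates all prices within a factor of $n^2$. We can therefore ignore an item until the scale nears its size, and it is merged $O(\log n)$ phases later. To skip empty scales, we solve a problem consisting of the hubs and the next $k$ items.

### 1.5 Overview of the randomized algorithm

Two changes reduce the work per item. First, the items are rounded at random, so that a phase needs only $O(k^2\log n)$ augmentations, however many items take part. Second, we guess the hub of each item in a long prefix of the sorted list, and check all of these guesses with one small problem. A wrong guess halves a list of candidate ratios for some pair of hubs. As a result, only $O(k^2\log n)$ rounds of scaling are needed in expectation.

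## 2 Preliminaries

### 2.1 Networks and proximity

A *network* is a directed graph with a *gain* $a_{uv}>0$ on each arc and a nondecreasing *demand function* $\phi_u$ on $(0,\infty)$ at each node. It is *affine* if $\phi_u(y)=c_uy-e_u$ with $c_u,e_u\ge0$.

A vector $z>0$ of *potentials* is *feasible* if $z_v\ge a_{uv}z_u$ for every arc. An arc is *tight* if equality holds. A *solution* $(z,x)$ consists of feasible potentials and a flow $x\ge0$ that uses only tight arcs. Let $\nabla_u(x)$ be the inflow of $u$ minus its outflow. The *error* of a solution is
$$\sum_u|\nabla_u(x)-\phi_u(z_u)|.$$
A solution of error 0 is *exact*.

The market is the affine network with an arc $(i,j)$ of gain $U_{ij}$ for each edge, with $\phi_i(y)=-e_i$ for buyers, and with $\phi_j(y)=y$ for goods. Its exact solutions are the equilibria, where $z_j=p_j$ and $z_i=\min_jp_j/U_{ij}$.

The gain of a cycle is the product of the gains of its forward arcs divided by the product for its backward arcs. A network is *generic* if no cycle has gain 1. In a generic network the tight arcs always form a forest.

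**Lemma 2.1** *Let $(z,x)$ and $(z',x')$ be solutions whose errors sum to at most $\delta$. Then:*

*i. $\sum_u|\phi_u(z'_u)-\phi_u(z_u)|\le\delta$.*

*ii. If $x_{uv}>\delta$, then $(u,v)$ is tight for $z'$.*

*iii. If the network is generic, then $|x'_{uv}-x_{uv}|\le\delta$ for every arc.*

**Proof.** Let $\rho_u=z'_u/z_u$. Regard $f=x'-x$ as a nonnegative flow by reversing the arcs on which it is negative. If $x'_{uv}>x_{uv}$, then the arc is tight for $z'$, and so $\rho_v\le\rho_u$. If $x'_{uv}<x_{uv}$, then similarly $\rho_v\ge\rho_u$. Thus $\rho$ never increases along $f$.

Write $\nabla_u(f)=g_u+h_u$, where $g_u=\phi_u(z'_u)-\phi_u(z_u)$ and $\sum_u|h_u|\le\delta$. Let $S=\{u:\rho_u>1\}$. No flow of $f$ enters $S$, and $g\ge0$ on $S$. Hence $\sum_S|g_u|\le\sum_S|h_u|$. No flow leaves the complement of $S$, where $g\le0$, so the same inequality holds there. This proves (i).

Now decompose $f$ into cycles and paths, with the paths carrying $\frac12\sum_u|\nabla_u(f)|\le\delta$ in total [1]. An arc on which $f$ exceeds $\delta$ lies on one of the cycles. On that cycle $\rho$ is constant, so its arcs are tight for both $z$ and $z'$. This proves (iii). It also proves (ii) when $x'_{uv}=0$, and otherwise (ii) is immediate. ■

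Suppose that an arc joins $u$ and $v$, and that it is tight exactly when $z_v=\gamma z_u$. We *merge* $v$ into $u$ as follows. Add $\phi_v(\gamma y)$ to $\phi_u(y)$. Move the arcs of $v$ to $u$, multiplying the gains of outgoing arcs by $\gamma$ and dividing those of incoming arcs by $\gamma$. Delete loops, and among parallel arcs keep one of largest gain.

A solution in which the joining arc is tight becomes a solution of the new network, with no larger error. Merging keeps a network affine. It also keeps a network generic, because each new cycle lifts to an old cycle of the same gain.

### 2.2 Perturbation and basic solutions

Let $T$ be a spanning forest of the market with no isolated node. For a node $v$ in a component $C$, let $\pi_v$ be the product of $U_{ij}$ over those edges $(i,j)$ of $C$ whose removal leaves $v$ on the side of $j$. Then $\pi_j=U_{ij}\pi_i$ on $T$.

Following [13], BasicSolution$(T)$ has the potentials
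$$z_v=\pi_v\,\frac{\sum_{i\in C\cap B}e_i}{\sum_{j\in C\cap G}\pi_j},$$
together with the unique flow on $T$, possibly negative, that meets all demands. It is computed in $O(n)$ time. Its entries have denominators at most $D=nU_{max}^n$. An equilibrium with support $T$ equals BasicSolution$(T)$.

Let $E=\sum_ie_i$ and $M=4^{m+2}ED^3$. Number the edges from 1 to $m$, and multiply the utility of edge $r$ by $M+2^r$. This takes $O(m)$ operations.

**Lemma 2.2** *The perturbed market is generic. If $T$ is the support of its equilibrium, then* BasicSolution$(T)$*, computed with the original utilities, is an equilibrium of the original market.*

**Proof.** A common factor in the utilities affects neither cycle gains, nor prices, nor flows. So we may take the multipliers to be $1+2^r/M$. Their logarithms sum to at most $\gamma=2^{m+1}/M$.

If the original gain of a cycle is not 1, then its logarithm is at least $1/D>\gamma$ in absolute value. If the original gain is 1, then the new logarithm is at least $2/M-4^m/M^2>0$ in absolute value, because a signed sum of distinct powers of 2 is nonzero. So the perturbed market is generic.

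The perturbation changes each potential of BasicSolution$(T)$ by a factor between $\exp(-\gamma)$ and $\exp(\gamma)$. All potentials are at most $E$, and the prices sum to $E$. Hence each flow, and each slack $z_j-U_{ij}z_i$, changes by at most $6\gamma U_{max}E<1/D^2$. These quantities are nonnegative for the perturbed utilities. For the original utilities they have denominators at most $D^2$, so they are nonnegative there too. ■

From now on we work with the perturbed market. We denote its equilibrium by $(z^*,x^*)$ and its value of $D$ by $\hat D$. Every positive entry of $x^*$ is at least $1/\hat D$.

### 2.3 The initial estimates

Start with $z^0_j=0$ for all goods, and take the buyers in order of nonincreasing budget. For buyer $i$, set
$$z^0_i=\min_{j:\,U_{ij}>0}\ \max\{e_i/n,\ z^0_j\}/U_{ij},$$
and then replace each $z^0_j$ by $\max\{z^0_j,U_{ij}z^0_i\}$. This gives feasible potentials in $O(m+n\log n)$ time.

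**Lemma 2.3** $z^0\le z^*\le n^2z^0$.

**Proof.** We prove the first inequality by induction on the buyers. At equilibrium, buyer $i$ pays at least $e_i/n$ for some good $j$. When $i$ is processed, $U_{ij}z^*_i=z^*_j\ge\max\{e_i/n,z^0_j\}$. So $z^0_i\le z^*_i$, and the updated prices remain at most $z^*$.

Let $j(i)$ attain the minimum for buyer $i$. After $i$ is processed, the edge $(i,j(i))$ is tight and $z^0_{j(i)}\ge e_i/n$. Later buyers have no larger budgets, so they do not change this price.

Let $\rho=\max_vz^*_v/z^0_v$, and let $S$ be the set of nodes attaining $\rho$. If a buyer $i$ is in $S$, then so is $j(i)$. If a good is in $S$, then so is every buyer who pays for it in $x^*$. Let $i$ be the richest buyer in $S$. Then
$$\rho e_i/n\le z^*_{j(i)}\le\sum_{i'\in S\cap B}e_{i'}\le ne_i,$$
and so $\rho\le n^2$. ■

### 2.4 Hubs and items

The *hubs* are the endpoints of a maximal matching. They form a vertex cover of at most twice the minimum size, and henceforth $k$ denotes their number. The other nodes are *items*. All neighbors of an item are hubs.

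The *size* of an item $i$ is $e_i$ if it is a buyer and $z_i$ if it is a good. Its *weight* $w_i$ is $e_i$ or $n^2z^0_i$, respectively. By Lemma 2.3, its equilibrium size lies between $w_i/n^2$ and $w_i$.

Given the hub potentials, the *natural potential* of an item $i$ is $\min_hz_h/U_{ih}$ for a buyer and $\max_hU_{hi}z_h$ for a good. The hubs attaining it are the *best hubs* of $i$. An item is *balanced* if it has its natural potential and the flows on its edges sum to its size.

Tight arcs form a forest. Hence any $t$ items have fewer than $t+k$ tight edges, and fewer than $k$ items have more than one best hub.

## 3 The scaling procedure

The procedure Refine works on an affine network with $k$ hubs and $t$ items. Its input consists of:

- a solution $(z,x)$ with balanced items and error at most $\delta$;
- a *box* $0<\ell_h<r_h$ with $\ell_h\le z_h\le r_h$ for every hub;
- an integer $F\ge k$, polynomially bounded in $n$, which defines the *unit* $\Delta=\delta/F$;
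- an *offset* $\theta_i\in[0,1)$ for each item.

We use it in two cases. In case (A), the network is generic and each item has size at most $2k\delta$. In case (B), there are no items and all flows are multiples of $\Delta$.

### 3.1 Rounding and the residual network

An item of size $\sigma_i$ receives the *count* $d_i=\lfloor\sigma_i/\Delta+\theta_i\rfloor$. Round the flow on each of its edges up or down to a whole number of units, so that these numbers sum to $d_i$. If the item is a good, its *breakpoints* are $b_{i,s}=(s-\theta_i)\Delta$ for $s\ge1$, and $b_{i,0}=0$.

For a hub $h$, let $g_h(y)=(\phi_h(y)-\nabla_h(x))/\Delta$, where $x$ is the input flow. Its count is $d_h=\lfloor g_h(z_h)\rfloor$. For each integer $s$, its breakpoint $b_{h,s}$ is the least $y\in[\ell_h,r_h]$ with $g_h(y)\ge s$, or $r_h$ if there is none. Breakpoints are computed when needed. All counts are polynomially bounded, so the floors can be found by binary search.

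For each hub and each item that is a good, we maintain
$$b_{u,d_u}\le z_u\le b_{u,d_u+1}.\tag{1}$$

The *residual network* has an extra node 0, the *root*, of potential 1. It has the following arcs:

i. every arc of the network;

ii. the reversal, with reciprocal gain, of every arc that carries flow;

iii. for each $u$ in (1), an arc $(u,0)$ of gain $1/b_{u,d_u+1}$, and an arc $(0,u)$ of gain $b_{u,d_u}$ if this is positive.

The input potentials are feasible for it. Sending a unit on $(u,0)$ increases $d_u$ by 1, and sending a unit on $(0,u)$ decreases $d_u$ by 1. Whenever an arc between hubs carries a positive flow less than $\Delta$, we *reset* that flow to 0.

The *excess* of hub $h$ is the net number of units that augmentations have brought to it from other hubs and items, minus $d_h$.

### 3.2 Augmentations

**Algorithm 1. Refine**
```
begin
  round the items and compute the counts;
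  while some hub h has nonzero excess do
    if the excess is positive, then (s, s') := (h, 0), else (s, s') := (0, h);
    update the potentials so that s has a tight residual path to every hub and to 0;
    send one unit along the tight path from s to s';
  give each item its natural potential;
  balance each item by adding flow to one tight edge, or by removing flow greedily;
end
```

**Lemma 3.1** Refine *returns a solution with balanced items and with hub potentials in the box. It makes at most $F+k$ augmentations, and its last step changes the flow of each item by at most $\Delta$ in total. In case (A) it takes $O((m'+Fk^2)\log n)$ time, where $m'$ is the number of item edges. In case (B) it takes $O(F(m''+k)\log n)$ time, where $m''$ is the number of arcs.*

**Proof.** We do not store item potentials during the loop. Instead we replace each residual path $u,i,v$ through an item, with $u\ne v$, by an arc whose gain is the product of the two gains. Feasible item potentials exist exactly when all of these arcs are satisfied. If such an arc is tight, then both of its parts are tight. This leaves a graph on the hubs and the root. It is strongly connected because of the root arcs.

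Give an arc $(u,v)$ of gain $a$ the length $z_v/(az_u)\ge1$. Run Dijkstra's algorithm from $s$, multiplying lengths along paths. Divide each potential by its distance, and rescale so that $z_0=1$. The new potentials are feasible, and the shortest path tree is tight.

The augmenting path visits each hub at most once, so it uses no residual arc twice. Each new residual arc is either the reversal of a tight arc or the root arc of an adjacent breakpoint. Thus feasibility is preserved, including (1). Each augmentation moves one excess a step toward 0 and leaves the others unchanged. Initially $\sum_h|d_h|\le F+k$.

At the end of the loop, an item with flow already has its natural potential. A good without flow has count 0, so lowering it to its natural potential preserves (1). Hence $d_i\le\sigma_i/\Delta+\theta_i\le d_i+1$ for every item, where $\sigma_i$ is its final size. So $|\sigma_i-d_i\Delta|\le\Delta$.

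In case (A), keep a balanced search tree for each ordered pair $(u,v)$. It holds the paths $u,i,v$, ordered by gain. An item with $g$ edges, of which $g'$ carry flow, has at most $(g+1)(g'+1)$ entries. By the forest property, there are $O(m'+k^2)$ entries at the start. An augmentation changes $O(k)$ residual arcs, and each change affects $O(k)$ entries. Dijkstra's algorithm needs only the best entry of each tree. So an augmentation takes $O(k^2\log n)$ time. In case (B), an augmentation is one ordinary shortest path computation. ■

### 3.3 The error after a call

Consider the change in the net inflow of hub $h$ over its item edges. Let $\xi_h$ be this change from input to output, minus the part of it caused by augmentations.

**Lemma 3.2** *Suppose that the network has a solution of error at most $R$ whose hub potentials are in the interior of the box. Then the output of* Refine *has error at most*
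$$6k\Delta+2\sum_h|\xi_h|+R.$$
*If $F=32(k+t)$, this is at most $\delta/4+R$.*

**Proof.** Let $(z',x')$ be the output. Fewer than $k$ arcs between hubs start with a flow that is not a multiple of $\Delta$. Only these are reset, each at most once. All excesses end at 0, so
$$\sum_h|\nabla_h(x')-\nabla_h(x)-d_h\Delta|\le2k\Delta+\sum_h|\xi_h|.$$

Let $A_h=\Delta(d_h-g_h(z'_h))$. By (1), $A_h\le0$ unless $z'_h=r_h$, and $A_h\ge-\Delta$ unless $z'_h=\ell_h$. Call $h$ *exceptional* if $A_h\notin[-\Delta,0]$. For each exceptional hub, add $A_h$ to $\phi_h$ on $[r_h,\infty)$ if $A_h>0$, and on $(0,\ell_h]$ otherwise. The modified functions are still nondecreasing.

For the modified functions, the output has error at most $J=3k\Delta+\sum_h|\xi_h|$, and the interior solution still has error at most $R$. By Lemma 2.1(i), the sum of $|A_h|$ over the exceptional hubs is at most $J+R$. So the true error is at most $2J+R$.

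The first rounding changes fewer than $t+k$ flows, each by less than $\Delta$. The last step changes flows by at most $t\Delta$ in total. Hence $\sum_h|\xi_h|\le(2t+k)\Delta$, which gives the second claim. ■

## 4 A deterministic algorithm

Throughout this section, Refine is called with zero offsets and with $F$ equal to 32 times the number of nodes.

### 4.1 Solving small networks

**Lemma 4.1** *Consider an affine network with $2\le K\le n$ nodes and no parallel arcs, in which all $c_v$ and $e_v$ are positive. In $O(K^3\log^2n)$ time, one can find an exact solution or determine that there are no feasible potentials.*

**Proof.** The Floyd-Warshall algorithm either finds a directed cycle of gain greater than 1, which rules out feasible potentials, or computes the largest gain $\mu_{uv}$ of a path from $u$ to $v$. Here $\mu_{uu}=1$, and $\mu_{uv}=0$ if there is no path. We work in the *closure*, which has an arc of gain $\mu_{uv}$ whenever $u\neq v$ and $\mu_{uv}>0$.

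The function $\sum_v(c_v\exp(y_v)-e_vy_v)$ has a minimum subject to $y_v-y_u\ge\log a_{uv}$. Its optimality conditions give an exact solution. The potentials $\hat z$ of an exact solution are unique by Lemma 2.1(i). The demands sum to 0, and no flow leaves the set of nodes reachable from $v$ by tight arcs. Therefore
$$\frac{e_v}{\sum_uc_u\mu_{vu}}\le\hat z_v\le\frac{\sum_ue_u}{c_v}.\tag{2}$$
The same bounds hold for the exact solution of any subnetwork on the same nodes.

We repeatedly merge along arcs known to be tight for $\hat z$. After each merge, the closure is updated in $O(K^2)$ time. For an arc of the current closure, let
$$V_{uv}=\frac{\mu_{uv}c_ve_u-c_ue_v}{c_u+\mu_{uv}c_v}.$$
Then $V_{uv}\le s$ is equivalent to $\mu_{uv}(e_u-s)/c_u\le(e_v+s)/c_v$. This gives the following fact, for every node set $P$ and every $s\ge0$.

(∗) There are feasible potentials on $P$ with $|\phi_v|\le s$ for all $v\in P$ if and only if $V_{uv}\le s$ for all arcs within $P$.

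Necessity is immediate. For sufficiency, take $z_u=\min\{(e_v+s)/(c_v\mu_{uv}):v\in P,\ \mu_{uv}>0\}$.

Let $V$ be the maximum of 0 and all $V_{uv}$. If $V=0$, then $\hat z_v=e_v/c_v$ for all current nodes. We undo the merges and find the flow by one maximum flow computation on the original tight arcs, in $O(K^3)$ time [1]. Otherwise we let $\eta=V/(5K^4)$ and perform the following iteration.

*Step 1.* Take a maximal matching among the arcs with $V_{uv}>\eta$. Let $A$ be its set of endpoints, and let $P$ be the set of remaining nodes. By (∗), there is a solution with zero flow and error at most $KV$. There are also feasible potentials $y$ on $P$ with $|\phi_v(y_v)|\le\eta$.

*Step 2.* Keep only the $O(|A|K)$ arcs with an end in $A$. Regard all nodes as hubs. Choose a box that contains the starting potentials and has the intervals (2) in its interior. Starting from $\delta=KV$, call Refine and halve $\delta$ until $\delta\le\eta$. Case (B) applies, with $R=0$. Let $(z,x)$ be the result.

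*Step 3.* Reroute any flow on a path $h,v,h'$ with $v\in P$ onto the arc $(h,h')$, which must be tight. If $h=h'$, cancel this flow. Then no node of $P$ has both inflow and outflow.

For $v\in P$, let $z'_v$ be the point nearest to $y_v$ in the interval
$$\Big[\max_{h\in A}\mu_{hv}z_h,\ \min_{h\in A}z_h/\mu_{vh}\Big],$$
where $z_h/0=\infty$. Let $z'_h=z_h$ on $A$. The vector of left endpoints, the vector of right endpoints, and $y$ each satisfy the constraints within $P$. So does their coordinatewise median. Hence $z'$ is feasible for the whole closure. Delete the flow at each node with $z'_v\ne z_v$.

We bound the new error. Let $\epsilon_v$ be the error of $v$ after Step 2, and suppose that $z'_v>z_v$. Then $v$ had no outflow, and $\phi_v(z_v)\le\phi_v(z'_v)\le\phi_v(y_v)\le\eta$. So its inflow was at most $\eta+\epsilon_v$. Also $\phi_v(z'_v)\ge\phi_v(z_v)\ge-\epsilon_v$. Thus the change at $v$ adds at most $2(\eta+\epsilon_v)$ to the error. The case $z'_v<z_v$ is symmetric. The total error is at most $3\eta+2K\eta\le4K\eta$.

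*Step 4.* Merge along the arcs with flow greater than $4K\eta$. They are tight for $\hat z$ by Lemma 2.1(ii).

After Step 4, every node has $|\phi_v(z'_v)|\le4K\eta+4K^3\eta\le V/K$. By (∗), the next value of $V$ is at most $V/K$.

Call a node *heavy* in an iteration if $|\phi_v(\hat z_v)|>\eta$. By (∗), each arc of the matching has a heavy end. On the other hand, Lemma 2.1(i), applied to the solution of Step 1, gives $|\phi_v(\hat z_v)|\le2KV$ for every current node. So a node is heavy in only $O(1)$ iterations before it takes part in a merge. Fewer than $2K$ nodes ever exist, counting the result of each merge as a new node. Hence the sizes $|A|$ sum to $O(K)$.

An iteration makes $O(\log K)$ calls of Refine. Apart from the merges, it takes $O(|A|K^2\log^2n)$ time. The bound follows. ■

### 4.2 Anchors and scaling phases

When we learn that an edge between an item and a hub is positive in $x^*$, we *anchor* the item by merging it into that hub. The other items are *free*. The resulting *reduced network* is affine and generic, and each of its arcs represents one edge of the market.

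A *$\delta$-state* consists of a set $W$ of free items, called the *window*, and a solution of the reduced network restricted to the hubs and $W$. It must satisfy the following conditions:

i. $W$ contains every free item of weight greater than $\delta/n^4$;

ii. the items of $W$ are balanced, and the error is at most $\delta$;

iii. $z_h\le n^4z^0_h$ for every hub.

The equilibrium restricts to a solution of the same network, with error at most $\delta/n^3$. For a sequence of phases we use the box $\ell_h=\min\{z_h,z^0_h/2\}$, $r_h=n^4z^0_h$, where $z$ belongs to the first state. By Lemma 2.3, $z^*$ is in its interior.

**Algorithm 2. ScalingPhase**
```
begin
  anchor each item of W that has an edge with flow > 2δ, along one such edge;
  call Refine;
  δ := δ/2;
  add to W each missing free item of weight > δ/n^4, placing it entirely on a best hub;
end
```

**Lemma 4.2** ScalingPhase *anchors items only along edges that are positive in $x^*$. It anchors every free item of weight at least $n^4\delta$, and it turns a $\delta$-state into a $\delta/2$-state.*

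**Proof.** By Lemma 2.1(iii), $x$ and $x^*$ differ by at most $2\delta$ on each arc. This gives the first claim. An item of weight at least $n^4\delta$ has an edge whose flow in $x^*$ is at least $w_i/n^3\ge n\delta>4\delta$. This gives the second.

The remaining items have size at most $2k\delta$, so case (A) applies. By Lemma 3.2, Refine leaves an error of at most $\delta/4+\delta/n^3\le3\delta/8$. By condition (iii), each added item has size at most $n^2w_i\le\delta/n^2$. Together they add at most $\delta/n\le\delta/8$ to the error. ■

### 4.3 Jumping to a smaller scale

Number the free items $1,\dots,N$ by nonincreasing weight, and define $w_{N+1}=1/(5n^4\hat D)$. Each free item has a *label*, which is either a neighboring hub (a *guess*) or the word *hard*. In the deterministic algorithm all items are hard. Guesses are used in Section 5. A guess is *correct* if $x^*$ places the whole item on the guessed hub.

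**Procedure Test$(t)$**, for $0\le t\le N$. Let $w=w_{t+1}$.

1. If more than $k$ of the first $t$ items are hard, then fail.
2. In a copy of the reduced network, delete the items after $t$. Merge each guessed item into its guessed hub. Call the arcs created by these merges *provisional*.
3. Add the term $wy/(n^2z^0_v)-w$ to $\phi_v(y)$ at each of the at most $2k$ nodes. Solve this network by Lemma 4.1, and fail if it has no feasible potentials.
4. Remove the added terms and the flow on provisional arcs. Restore each guessed item, placing it entirely on its guessed hub. Balance the hard items as in the last two steps of Refine.
5. Succeed if the result is an $n^4w$-state with window $\{1,\dots,t\}$, and otherwise fail.

The provisional arcs force each guessed hub to be a best hub, so Step 4 does produce a solution. A test takes $O(m_t+k^3\log^2n)$ time, where $m_t$ is the number of edges of the first $t$ items.

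**Lemma 4.3** *If at most $k$ of the first $t$ items are hard, and the guesses for the others are correct, then* Test$(t)$ *succeeds.*

**Proof.** The equilibrium induces a solution of the network of Step 3, with no flow on provisional arcs. The deleted items contribute at most $nw$ to its error, and so do the added terms. In particular, feasible potentials exist. Let $(z,x)$ be the exact solution found in Step 3.

The added terms and the original demands are all nondecreasing. So Lemma 2.1(i) gives
$$\sum_v\frac{w\,|z_v-z^*_v|}{n^2z^0_v}\le2nw.$$
Hence $z_v\le(2n+1)n^2z^0_v\le n^4z^0_v$. It also follows that removing the added terms creates an error of at most $3nw$.

By Lemma 2.1(iii), each provisional arc carries at most $2nw$. Fewer than $n$ arcs carry flow, so removing these flows adds at most $4n^2w$ to the error. Giving a hard item its natural potential does not increase its error, and balancing it only moves that error to the hubs. The total is at most $(3n+4n^2)w\le n^4w$. ■

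### 4.4 The algorithm HubScaling, its correctness and its running time

**Algorithm 3. HubScaling**
```
begin
  perturb the utilities; compute z^0, the hubs and the weights; sort the items;
  repeat                                              (one round)
    find t such that Test(t) succeeds, and either t = N or Test(t+1) fails;
    w := w_{t+1};  δ := n^4 w;  take the δ-state produced by Test(t);
    if t = N then
      T := the anchoring edges and the edges whose arcs have flow > 2δ;
      return BasicSolution(T) for the original utilities;
    while δ > w/(2n^5) do ScalingPhase;
end
```

A suitable $t$ exists because Test$(0)$ succeeds. Potentials and flows are not carried from one round to the next.

**Lemma 4.4** *For any choice of labels,* HubScaling *returns an equilibrium. Each round except the last has $O(\log n)$ phases and anchors every free item of weight at least $w/n$. Each item is in a window during $O(1)$ rounds. All numbers have polynomial length.*

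**Proof.** The last phase of a round starts with $\delta\le w/n^5$. By Lemma 4.2, it leaves no free item of weight at least $w/n$. In particular, items $1,\dots,t+1$ are anchored, so the algorithm terminates. Apart from the last round, $w$ decreases by a factor of at least $n$ from each round to the next. Every item in a window has weight greater than $w/(4n^9)$, so it takes part in $O(1)$ rounds.

In the last round, $\delta=1/(5\hat D)$ and no item is deleted. Each entry of $x^*$ is either 0 or at least $5\delta$. By Lemma 2.1(iii), $T$ is the support of $x^*$. Lemma 2.2 now gives correctness.

It remains to bound the lengths. The data of each test, and of each iteration in Lemma 4.1, are sums of products of polynomially many input numbers, initial estimates, and their reciprocals. Each sequence of calls of Refine starts afresh from such data and has $O(\log n)$ calls.

Within a call, the tight shortest path tree expresses each new hub potential as a breakpoint times $O(k)$ gains or reciprocal gains. A breakpoint is a box bound, or $(s-\theta_i)\Delta$, or $(\nabla_h(x)+s\Delta+e_h)/c_h$. New flows are integer combinations of old flows, item sizes and $\Delta$. So one call multiplies a common denominator of all these numbers by an integer whose length is bounded by a fixed polynomial. This remains true for offsets of $O(\log n)$ bits. The magnitudes are bounded because the potentials stay in the box. ■

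**Theorem 4.1** *With all items labeled hard,* HubScaling *is a deterministic strongly polynomial algorithm. It finds an exact equilibrium of a linear Fisher market with integral data in $O(nk^2\log^2n)$ time.*

**Proof.** By Lemma 4.3 we can take $t=\min\{k,N\}$, so each round needs one test. There are at most $n/k+1$ rounds, and their tests take $O(nk^2\log^2n)$ time in total.

Suppose that $t'$ items appear in the windows of a round. By Lemma 3.1, its phases take $O((t'+k)k^2\log^2n)$ time. By Lemma 4.4, the numbers $t'$ sum to $O(n)$. The initialization fits within the bound because $m\le nk$. ■

## 5 A randomized algorithm

We now change the parameters of Refine within ScalingPhase, and we supply guesses. The algorithm of Lemma 4.1 is unchanged.

### 5.1 Random offsets

Let $Q$ be a power of 2 between $3n$ and $6n$. In each call, choose the offsets independently and uniformly from $\{0,1/Q,\dots,(Q-1)/Q\}$.

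**Lemma 5.1** *There is a constant $C$ with the following property. In case (A), with $F=Ck^2\lceil\log n\rceil$ and with $R$ as in Lemma 3.2, the output of* Refine *has error at most $\delta/4+R$ with probability at least $1/2$.*

**Proof.** The output potentials depend on the offsets, so we prove a bound that holds for all hub potentials at once. We measure sizes and flows in units. No final size exceeds $5kF$, so we consider only hub potentials $y$ whose natural sizes satisfy this bound.

The *pattern* of $y$ records the best hubs of each item. It also records how the size of each item compares with each multiple of $1/Q$ up to $5kF$. It is determined by the signs of $(nF)^{O(1)}$ affine functions of $y$. Any $M'$ affine functions on $\mathbb R^k$ have at most $(2M'+1)^k$ sign vectors. So there are $(nF)^{O(k)}$ patterns.

Fix a pattern. Call an item *plain* if it has just one best hub in the input and just one in the pattern. Let $s$ and $s'$ be its sizes in the input and at $y$. Let $q=\lfloor s+\theta_i\rfloor$ and $q'=\lfloor s'+\theta_i\rfloor$. These numbers are unchanged if $s$ and $s'$ are rounded down to multiples of $1/Q$, and their means are the rounded values.

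The *nominal move* of a plain item replaces $q$ units on its old best hub by $q'$ units on its new one. This increases the net inflow of at most one hub and decreases that of at most one hub. The hubs and the directions depend only on the pattern. Each amount is $q$, $q'$ or $|q'-q|$, and so takes at most two consecutive nonnegative integer values.

For a set $S$ of hubs, let $X_S$ be the sum of the nominal increases at $S$, and let $Y_S$ be the sum of the nominal decreases. Each of these is a sum of independent 0-1 variables. Let $\epsilon=1/(160k)$. By Bernstein's inequality, such a sum $X$ satisfies $|X-\mathrm EX|\le\epsilon\,\mathrm EX+3\Lambda/\epsilon$, except with probability $2\exp(-\Lambda)$. This inequality implies
$$|X-\mathrm EX|\le2\epsilon X+6\Lambda/\epsilon.\tag{3}$$
Also, the probability that $s'+\theta_i$ is an integer for $\Lambda$ or more items is at most $(n/Q)^\Lambda\le\exp(-\Lambda)$.

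Choose an integer $\Lambda=O(k\log(nF))$ large enough for a union bound. Then with probability at least $1/2$, none of these exceptions occurs for any pattern or any set $S$. Assume this, and take the pattern of the output.

The augmentations move each plain item exactly as its nominal move does, with one qualification. The final count may be $q'-1$ when $s'+\theta_i$ is an integer, which happens for fewer than $\Lambda$ items. An augmentation uses at most $2k$ item edges. So for the set $H$ of all hubs,
$$X_H+Y_H\le2k(F+k)+\Lambda\le4kF+\Lambda.$$

Apply (3) to the set of hubs where $X_h$ exceeds its mean, and to the complement of this set. Do the same for $Y$. We obtain
$$\sum_h\big(|X_h-\mathrm EX_h|+|Y_h-\mathrm EY_h|\big)\le2\epsilon(4kF+\Lambda)+24\Lambda/\epsilon.$$

The means differ from the true changes of the plain items by at most $2n/Q$ in total. Fewer than $2k$ items are not plain, and their roundings contribute at most $5k$ units. Therefore
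$$\sum_h|\xi_h|/\Delta\le F/20+O(k\Lambda).$$
For large $C$, the bound of Lemma 3.2 is then at most $F\Delta/4+R$. ■

In ScalingPhase we compute the error after Refine. If it exceeds $3\delta/8$, we repeat the call on the same input with new offsets. So Lemmas 4.2 and 4.4 remain valid. A phase whose window has $m'$ edges takes $O(m'\log n+k^4\log^2n)$ expected time.

### 5.2 Guessing the hubs

Let an item be adjacent to hubs $h<h'$. Which of the two it prefers at equilibrium depends on whether $r=z^*_h/z^*_{h'}$ is above or below a *threshold* $\tau$, which is a ratio of its two utilities. By genericity, different items have different thresholds for the same pair.

At the start, we sample each item independently with probability $1/k$. For each pair of hubs, we sort the thresholds of the sampled items. An item has at most $k$ edges, so the expected total length of these lists is at most $m$.

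Each pair also has an interval $[lo,hi]$ containing $r$, initially $[0,\infty]$. When an item is anchored at $h$, we learn that $h$ is at least as good for it as each of its other neighbors. We shrink the corresponding intervals accordingly.

To label an item, we run a knockout tournament among its neighbors. A match with threshold $\tau$ is decided by the first rule that applies:

i. If $\tau\le lo$, assume $r>\tau$.

ii. If $\tau\ge hi$, assume $r<\tau$.

iii. If $(lo,hi)$ contains sampled thresholds, let $\bar\tau$ be their median. Assume $r>\tau$ if $\tau\le\bar\tau$, and assume $r<\tau$ otherwise.

iv. Otherwise, stop and label the item hard.

If the tournament finishes, its winner is the guess. The medians are looked up at the start of each round. An item is labeled only when a test reaches it, in time proportional to its degree.

**Lemma 5.2** *The expected number of rounds is $O(k^2\log n)$.*

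**Proof.** In each round except the last, Test$(t+1)$ fails, and the first $t+1$ items are then anchored. By Lemma 4.3, one of the following three cases applies to these items.

*More than $k$ of them are hard.* For a pair of hubs, consider the first time that $(lo,hi)$ contains no sampled threshold. The thresholds inside it then form a run of consecutive unsampled items. Every item that is ever labeled hard because of this pair belongs to that run.

A run of length $g$ exists with probability at most $n(1-1/k)^g$. So the longest run has expected length $O(k\log n)$. Thus $O(k^3\log n)$ items are ever hard in expectation, and this case accounts for $O(k^2\log n)$ rounds in expectation.

*One of them has two best hubs at equilibrium.* There are fewer than $k$ such items, so this case accounts for fewer than $k$ rounds.

*One of them has a unique best hub at equilibrium, and another hub was guessed.* Then the best hub lost a match that it should have won strictly. Rules (i) and (ii) cannot make this mistake, so rule (iii) did.

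The item is anchored at its best hub. If $r>\tau$ was wrongly assumed, then afterwards $hi\le\tau\le\bar\tau$. If $r<\tau$ was wrongly assumed, then afterwards $lo\ge\tau>\bar\tau$. Either way, at least half of the sampled thresholds leave $(lo,hi)$. This happens $O(\log n)$ times for each pair. ■

### 5.3 The running time

**Theorem 5.1** *With random offsets and guesses,* HubScaling *always finds an exact equilibrium of a linear Fisher market with integral data, using numbers of polynomial length. Its expected running time is*
$$O\big(m\log^2n+k^4\log^2n\cdot\min\{k^2\log^2n,\ \log(nU_{max}e_{max})\}\big),$$
*where $U_{max}$ and $e_{max}$ refer to the original market. In particular, it is $O(m\log^2n+k^6\log^4n)$.*

**Proof.** Correctness and the bound on lengths follow from Lemma 4.4.

We find $t$ as follows. For $s=0,1,\dots$, test the longest prefix that has at most $2^sk$ edges. Stop when a test fails or Test$(N)$ succeeds. After a failure, bisect between the last success (or 0) and the failure. Keep a success at the lower end and a failure at the upper end; no monotonicity is needed for this.

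The search makes $O(\log n)$ tests. Except in the last round, each test reads at most $2m_{t+1}+k$ item edges, and the first $t+1$ items are then anchored. So the tests take $O(m\log n)$ time over the whole algorithm, plus $O(k^3\log^3n)$ time per round.

By Lemma 4.4, each item is in the window of $O(\log n)$ phases. Each call of Refine uses new offsets, so the expected time bound for a phase holds conditionally on all earlier events. Hence the phases take $O(m\log^2n)$ expected time over the whole algorithm, plus $O(k^4\log^3n)$ per round. Lemma 5.2 gives the first term of the minimum.

For the second term, the construction of $z^0$ shows that all item weights lie between $1/U_{max}$ and $n^3e_{max}$. Apart from the last round, $w$ decreases by a factor of at least $n$ in each round. So there are $O(\log(nU_{max}e_{max})/\log n)$ rounds. ■

## 6 Summary

We have shown that an exact equilibrium of a linear Fisher market with a vertex cover of size $k$ can be computed in $O(nk^2\log^2n)$ operations deterministically, and in $O(m\log^2n+k^6\log^4n)$ operations in expectation.

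When $k$ is proportional to $n$, our best bound is $O(n^3\log^2n)$; we do not obtain a subcubic bound for such markets. The term $k^6$ comes from about $k^2$ rounds that each cost about $k^4$. A guessing rule that shares information among pairs of hubs might reduce the number of rounds. We also do not know whether the nearly linear bound can be attained without randomization.
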